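\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Mreg}{\cM_{\rm reg}}
\newcommand{\Mden}{\cM_{\rm den}}
\newcommand{\Mcoef}{\cM_{\rm coef}}
\newcommand{\din}{d_{\rm in}}
\newcommand{\Ip}{{I^{\uparrow}}}
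\newcommand{\id}{\mathrm{id}}
\newcommand{\gate}{\mathrm{gate}}
\allowdisplaybreaks

\title{Exact Approximation and Estimation Rates of Deep Neural Networks for Tree-Based Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based approximation classes $\cA^s_\theta$ describe functions whose regularity changes with location and scale. Liu, Cheng and Liao proved that least squares over ReLU networks learns them with squared error $n^{-2s/(2s+1)}\log^3 n$, if the data have a bounded density and the local polynomial approximants have bounded coefficients. We show that either assumption suffices alone, and we find the exact order of both the approximation and the estimation error. For width $w$ and depth $L$, put $H=w^2L^2\log w$. The worst-case approximation error has order $(H/\ell(H))^{-s}$. For $H\le n$, the worst-case risk of least squares has order $(H/\ell(H))^{-2s}+H/n$. Here $\ell=1$ when the density is bounded above and below. Without the lower bound, $\ell=\log\log$ for piecewise constants and $\ell=\log$ for higher degrees. The best rate of least squares is therefore $(\ell(n)/n)^{2s/(2s+1)}$. Under the original assumptions, restricting the fit to a suitable subset of the networks gives the minimax rate $n^{-2s/(2s+1)}$.
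\end{abstract}

\section{Introduction}

The same network architectures are used in practice for very different targets, and a large literature tries to explain why this works. For uniformly smooth targets the picture is now precise. Approximation rates of ReLU networks were obtained in \cite{Yar17,Yar18,Lu,SYZ} and regression rates in \cite{SH,KL}. The remaining logarithmic factors were removed in \cite{OB} for Lipschitz functions of one variable and in \cite{Nag} for all H\"older classes. Networks are also known to adapt to inhomogeneous Besov smoothness \cite{Suz,Sie,Yang} and to data of low intrinsic dimension \cite{NI}.

Liu, Cheng and Liao \cite{LCL} studied both kinds of adaptivity through the class $\cA^s_\theta$ of \cite{Bin05,Bin07}. This class is defined by approximation in $L^2(\rho)$ with piecewise polynomials of degree $\theta$ on adaptive dyadic partitions, where $\rho$ is the data distribution. Their networks reach $L^2(\rho)$ error $\varepsilon$ with depth $O(\log\frac1\varepsilon)$ and $O(\varepsilon^{-1/s}\log\frac1\varepsilon)$ nonzero parameters, and their least squares estimator has risk $O(n^{-2s/(2s+1)}\log^3n)$.\footnote{We refer to the arXiv version of June 2024. Its Theorem 1 displays a squared error $\varepsilon$. We compare with the stronger bound that its proof gives.} They assume a bounded density, which excludes data on manifolds, as they point out. They also assume a uniform bound on the coefficients of the local best polynomials.

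This leaves a question open: \textit{what exactly does a network of given width and depth achieve on this class, and how does the answer depend on the data distribution?}

We make four contributions.
\begin{enumerate}
\item We determine the worst-case approximation error up to constants, for all widths and depths above fixed thresholds (Theorem \ref{thm:approx}). At fixed width, $O(\varepsilon^{-1/(2s)}\log^{1/2}\frac1\varepsilon)$ parameters suffice. This is the square root of the earlier count.
\item We determine the worst-case risk of least squares up to constants (Theorem \ref{thm:gen}). For densities bounded above and below, no logarithm remains. Under the assumptions of \cite{LCL}, the factor $\log^3n$ becomes $(\log\log n)^{2s/(2s+1)}$ if $\theta=0$ and $(\log n)^{2s/(2s+1)}$ if $\theta\ge1$. Both factors are necessary.
\item Each of the two assumptions can be dropped if the other is kept. In particular, arbitrary singular distributions are covered. In general they cannot both be dropped (Proposition \ref{prop:neither}).
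\item Under the assumptions of \cite{LCL}, least squares over a subset of the networks, chosen independently of the target and of $\rho$, attains the exact minimax rate (Theorem \ref{thm:minimax}).
\end{enumerate}

The closest sharp result is due to Nagler \cite{Nag}. For $r$-H\"older functions he obtains the approximation rate $(w^2L^2\log w)^{-r/d}$ with bounded weights, and the minimax regression rate under every design. Sharp H\"older results for a different activation appear in \cite{LSYZ}. For Besov classes, the rate $(wL)^{-2r/d}$ with unrestricted weights is proved in \cite{Yang}, following \cite{Sie}. The results of \cite{Nag,LSYZ} use a uniform grid, and none of these classes depends on $\rho$. The class $\cA^s_\theta$ does, and we show that this changes the answer. When the density can be small, the network must store an order of magnitude in every cell, which takes $\log\log$ many bits. If $\theta\ge1$, it must also store a location, which takes $\log$ many bits. Lower bounds for network least squares were given earlier in \cite{FGZ}, for heavy-tailed noise and up to logarithms.

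Our construction uses several known ideas. Trees and their coefficients were encoded efficiently in \cite{CDDD}, and quantized differences were stored in networks in \cite{Yar18}. Bit extraction goes back to \cite{BMM,BHLM}. Digits with gaps, which keep the weights small, appear in \cite{SS,Nag}. Coarse-to-fine lookup is used in \cite{KL}, and blockwise decoding in \cite{VYS,Sie,YY}. Tabulating all small subtrees is a standard device for succinct data structures \cite{FM}. We combine these tools into a network that locates a point in a dyadic tree of any depth at optimal cost.

Section \ref{sec:not} fixes notation, and Section \ref{sec:adapt} defines the function classes. Section \ref{sec:main} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:concl} concludes. The lemmas are proved in the appendix.

\section{Notation and Preliminaries}\label{sec:not}

\subsection{Notation}
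We work on $X=[0,1)^d$, so that dyadic cubes give exact partitions. A \emph{cube} is a dyadic set $I=r_I+2^{-j}X\subset X$, and $j=j(I)$ is its \emph{scale}. Its parent is $\Ip$, its indicator is $\chi_I$, and its local coordinate is $u_I(x)=2^{j}(x-r_I)$.

Let $\cP_\theta$ be the polynomials of degree at most $\theta$. For $p\in\cP_\theta$, let $|p|_I$ be the largest absolute coefficient of $p$ as a polynomial in $u_I$. Up to constants depending on $d$ and $\theta$, it equals both $\sup_I|p|$ and the root mean square of $p$ on $I$.

We write $|E|$ for Lebesgue measure, $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and $y_+=\max\{y,0\}$. The following are fixed throughout:
\[
d\ge1,\qquad \theta\ge0,\qquad s,R,R_\cA,R_p,\sigma>0,\qquad C_\rho\ge2,\qquad \nu\ge1 .
\]
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on them.

\subsection{Preliminaries}
A \emph{family} is a finite set $\cQ$ of cubes that contains $X$. The \emph{region} of $Q\in\cQ$ is the set of points for which $Q$ is the smallest cube of $\cQ$ containing them. For $Q\ne X$, let $Q^+$ be the smallest cube of $\cQ$ strictly containing $Q$. A \emph{tree} is a family closed under taking parents.

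\medskip\noindent\textbf{ReLU network.}
For $1\le\kappa\le\infty$, let $\cF(L,w,\kappa)$ be the fully connected ReLU networks on $X$ with at most $L$ hidden layers, width at most $w$, and all weights and biases bounded by $\kappa$ in absolute value. The output is clipped to $[-R,R]$. We put
\[
H=w^2L^2\log w .
\]
The architecture is \emph{admissible} if $\min\{\kappa,L\}\le w^\nu$. Every architecture with $\kappa=1$ is admissible, and so is every architecture with $L\le w$ and unrestricted weights.

\section{Adaptive approximation}\label{sec:adapt}

\subsection{The Tree-Based Function Class}
Let $\rho$ be a Borel probability measure on $X$ and $f\in L^2(\rho)$. For a cube $I$, let $p_I\in\cP_\theta$ minimize $\|(f-p)\chi_I\|_\rho$. Define
\[
\psi_I=\sum_{Q^\uparrow=I}p_Q\chi_Q-p_I\chi_I,\qquad \delta_I=\|\psi_I\|_\rho .
\]
Since $\psi_I$ is an orthogonal projection of $f\chi_I$, we have $\delta_I\le\|f\chi_I\|_\rho$. Dyadic step functions are dense in $L^2(\rho)$, so $f=p_X+\sum_I\psi_I$ is an orthogonal expansion.

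\begin{definition}[\cite{Bin07,LCL}]
Let $\cT(f,\eta)$ consist of the cubes with $\delta_I>\eta$ and their ancestors, and let $m=2/(2s+1)$. Then $f\in\cA^s_\theta$ if $|f|_{\cA^s_\theta}^m:=\sup_{\eta>0}\eta^m\#\cT(f,\eta)$ is finite.\footnote{In \cite{LCL} the root is assigned $\|p_X\|_\rho$ instead. For $|f|\le R$ this changes $|f|^m_{\cA^s_\theta}$ by at most $R^m$ and affects none of our results.}
\end{definition}

Suppose $|f|_{\cA^s_\theta}\le R_\cA$. For $N\ge1$ put $\eta=N^{-s-1/2}$, so that $\eta^{-m}=N$. Let $T_N$ be the tree formed by $\cT(f,\eta)\cup\{X\}$ and all children of these cubes. Its leaves form a partition $\Lambda$ of $X$, and we set $p_\Lambda=\sum_{I\in\Lambda}p_I\chi_I$. Then
\begin{equation}\label{eq:tree}
\#T_N\lesssim N,\qquad
\|f-p_\Lambda\|_\rho^2\le\sum_{\delta_I\le\eta}\delta_I^2\le\sum_{i\ge0}(2^{-i}\eta)^2\Big(\frac{2^{i+1}R_\cA}{\eta}\Big)^m\lesssim N\eta^2=N^{-2s}.
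\end{equation}

\subsection{Assumptions on the Distribution and the Coefficients}
The two assumptions of \cite{LCL} are the following.

\begin{assumption}\label{as:den}
The measure $\rho$ has a density bounded by $C_\rho$.
\end{assumption}
\begin{assumption}\label{as:coef}
The $p_I$ can be chosen with $|p_I|_I\le R_p$ for every cube $I$.
\end{assumption}

For $\theta=0$ and $|f|\le R$, Assumption \ref{as:coef} always holds with $R_p=R$. We consider four \emph{models}. Each consists of the pairs $(\rho,f)$ with $|f|\le R$ and $|f|_{\cA^s_\theta}\le R_\cA$ that satisfy one further condition, and each has a function $\ell$.

\begin{center}
\begin{tabular}{llcc}
\hline
Model & Condition & $\ell(x)$, $\theta=0$ & $\ell(x)$, $\theta\ge1$\\
\hline
$\Mreg$ & density between $1/C_\rho$ and $C_\rho$ & $1$ & $1$\\
$\cM_0$ & Assumptions \ref{as:den} and \ref{as:coef}, as in \cite{LCL} & $\log\log x$ & $\log x$\\
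$\Mden$ & Assumption \ref{as:den} & $\log\log x$ & $\log x$\\
$\Mcoef$ & Assumption \ref{as:coef}, $\rho$ arbitrary & $\log\log x$ & $\log x$\\
\hline
\end{tabular}
\end{center}

\section{Exact approximation and generalization theory}\label{sec:main}

In this section $\cM$ is one of the four models, $\ell$ is its function, and $\cF=\cF(L,w,\kappa)$. For the first three models, $\kappa\in[1,\infty]$ is arbitrary. For $\Mcoef$ we take $\kappa=\infty$. No finite bound is possible there, because $\rho$ may have two arbitrarily close atoms on opposite sides of a jump. We always assume $w\ge w_0$ and $L\ge L_0$, for sufficiently large constants $w_0$ and $L_0$.

\subsection{Approximation Theory}

\begin{theorem}[Approximation]\label{thm:approx}
We have
\[
\sup_{(\rho,f)\in\cM}\ \inf_{g\in\cF}\|f-g\|_\rho\lesssim\Big(\frac{H}{\ell(H)}\Big)^{-s}.
\]
For admissible architectures the reverse inequality also holds.
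\end{theorem}

Take $\cM_0$ with $\theta\ge1$ and $\kappa=1$. Error $\varepsilon$ is reached precisely when $H$ is at least of order $\varepsilon^{-1/s}\log\frac1\varepsilon$. At the depth $L\asymp\log\frac1\varepsilon$ of \cite{LCL}, the number of parameters is $w^2L\asymp\varepsilon^{-1/s}/\log\frac1\varepsilon$. At fixed width it is of order $\varepsilon^{-1/(2s)}\log^{1/2}\frac1\varepsilon$.

With neither assumption, there may be no uniform rate at all.

\begin{proposition}\label{prop:neither}
Let $d,\theta\ge2$. For all $w$ and $L$ there is a pair $(\rho,f)$ with $|f|\le R$ and $|f|_{\cA^s_\theta}=0$ such that $\|f-g\|_\rho\ge R/2$ for every $g\in\cF(L,w,\infty)$.
\end{proposition}

\subsection{Generalization Error}
We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ are i.i.d.\ with law $\rho$. The $\xi_i$ are i.i.d., independent of the $x_i$, and satisfy $\EE e^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A \emph{least squares estimator} over a class $\cG$ is any measurable $\widehat f\in\cG$ that minimizes $\frac1n\sum_i(g(x_i)-y_i)^2$ over $\cG$ to within $1/n$.

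\begin{theorem}[Generalization error]\label{thm:gen}
Let the architecture be admissible, with $H\le n$. Every least squares estimator over $\cF$ satisfies
\[
\sup_{(\rho,f)\in\cM}\EE\|\widehat f-f\|_\rho^2\lesssim\Big(\frac{H}{\ell(H)}\Big)^{-2s}+\frac Hn .
\]
For $N(0,\sigma^2)$ noise, every such estimator also satisfies the reverse inequality. The right side has its smallest order,
\[
\big(\ell(n)/n\big)^{\frac{2s}{2s+1}},\qquad\text{when}\quad H\asymp n^{\frac1{2s+1}}\ell(n)^{\frac{2s}{2s+1}} .
\]
\end{theorem}

The next result shows that the rate on $\Mreg$ is minimax, and that on $\cM_0$ the factor $\ell(n)$ comes from fitting the whole network class. It combines our construction with standard model selection over trees, in the spirit of \cite{Don}.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Assume $R\ge\binom{d+\theta}{d}R_p$, which can be arranged by increasing $R$, and let $H\asymp n^{1/(2s+1)}\log n$. There is a set $\cF_0\subset\cF(L,w,1)$, independent of $\rho$, $f$ and the data, over which every least squares estimator satisfies
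\[
\sup_{(\rho,f)\in\cM_0}\EE\|\widehat f-f\|_\rho^2\lesssim n^{-\frac{2s}{2s+1}} .
\]
For Gaussian noise, no estimator has worst-case risk of smaller order on any of the four models.
\end{theorem}

\subsection{Case Study}

\begin{example}[Discontinuous functions on low-dimensional sets]\label{ex}
Let $|f|\le R$, $r,\alpha>0$ and $0<d_\Gamma\le\din$. Call a cube of positive $\rho$-mass \emph{bad} unless $f$ has $r$-H\"older norm at most one on it. Suppose that at each scale $j$, at most $C2^{j\din}$ cubes have positive mass, at most $C2^{jd_\Gamma}$ are bad, and the bad ones have total mass at most $C2^{-j\alpha}$. Then the upper bounds of Theorems \ref{thm:approx} and \ref{thm:gen} hold with $\kappa=\infty$, $\ell=\log$ and
\[
s=\min\Big\{\frac r{\din},\frac{\alpha}{2d_\Gamma}\Big\}.
\]
The constants now also depend on $C,r,\alpha,\din,d_\Gamma$. Neither assumption is needed, and the support may be a manifold or a fractal.
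\end{example}

\section{Proof of main results}\label{sec:proof}

\subsection{Proof preliminaries}

\subsubsection{Cutting a tree into blocks}
For a tree $T$, a family $S\subset T$ and $Q\in S$, the \emph{block} $B_Q$ consists of those $I\in T\setminus S$ for which $Q$ is the smallest cube of $S$ containing $I$. If $x$ lies in the region of $Q\in S$, then every cube of $T$ containing $x$ either contains $Q$ or belongs to $B_Q$.

\begin{lemma}\label{lem:cut}
Given weights $c_I\ge0$ on a tree $T$ and $k>0$, there is a family $S\subset T$ with $\#S\le1+\sum_Ic_I/k$ and $\sum_{I\in B_Q}c_I\le2^dk$ for all $Q\in S$.
\end{lemma}

\subsubsection{Compressible functions and their networks}
For integers $W\ge2$ and $D\ge1$, put
\[
b=\log(WD),\qquad t=\lceil b/\log W\rceil,\qquad M=W^2D^2/t,\qquad H_0=W^2D^2\log W .
\]
Then $t\lesssim D$, $b\asymp\log H_0$ and $M\asymp H_0/b$. A number is \emph{moderate} if its absolute value is at most $(WD)^{O(1)}$, and a polynomial is moderate if its coefficients are. A family is \emph{linked} if $j(Q)-j(Q^+)=O(b)$ for all its cubes $Q\ne X$.

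\begin{definition}
A function is \emph{simple on the family $\cQ$} if it equals $P_Q\circ u_Q$ on the region of each $Q\in\cQ$, with $P_Q\in\cP_\theta$ moderate. A \emph{pattern} is a function that is simple on a family of $O(b)$ cubes of scale $O(b)$. A function $g$ is \emph{compressible} if there is a linked family $\cQ$ of $O(M)$ cubes such that
\[
g=(P_Q+\lambda_Q\phi_Q)\circ u_Q\quad\text{on the region of each }Q\in\cQ,
\]
where $P_Q\in\cP_\theta$ and $\lambda_Q\in\RR$ are moderate, and the $\phi_Q$ come from a list of $O(M/b)$ patterns.
\end{definition}

For an integer $J\ge0$ and $0<\gamma<1$, define
\[
X_{J,\gamma}=\{x\in X:\ x_i\notin(a-\gamma,a)\text{ for all }i\text{ and all }a\in2^{-J}\ZZ\}.
\]
Its complement has Lebesgue measure at most $d2^J\gamma$ and decreases to the empty set as $\gamma\downarrow0$.

\begin{lemma}\label{lem:net}
Let $g$ be compressible, with all cubes of $\cQ$ of scale at most $J_1$, and fix a constant $C$. There is $J=J_1+O(b)$ such that, for every $\gamma$, some ReLU network of width $O(W)$ and depth $O(D)$ is within $(WD)^{-C}$ of $g$ on $X_{J,\gamma}$. If $J_1+\log(1/\gamma)=O(b)$, its parameters can be taken in $[-1,1]$.
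\end{lemma}

In each application the hidden constants do not depend on $W$ and $D$. For $w\ge w_0$ and $L\ge L_0$ we can therefore choose $W\asymp w$ and $D\asymp L$ so that the network has width at most $w$ and depth at most $L$, and $H\lesssim H_0\le H$. We always make this choice. By increasing $w_0$ we may assume that $W$, $H_0$ and $H$ are large.

\subsubsection{Entropy and an oracle inequality}

\begin{lemma}\label{lem:ent}
Let the architecture be admissible.
\begin{enumerate}
\item[(i)] For $\Xi\ge H$ and any set of at most $\Xi$ points, $\cF$ has a $1/\Xi$-net in the maximum norm on these points, with centers in $\cF$ and log-cardinality $O(H\log\Xi/\log H)$.
\item[(ii)] $\cF$ has an $H^{-s-1}$-net in $L^2(dx)$ of log-cardinality at most $C_1H$, for a constant $C_1$.
\end{enumerate}
\end{lemma}

Write $\langle\zeta,g\rangle_n=\frac1n\sum_i\zeta_ig(x_i)$ and $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$. For $\cG\subset\cF$ and $\beta>0$, define the offset complexity \cite{LRS}
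\[
\fR_\cG(\beta)=\sup_\zeta\EE\sup_{g\in\cG}\big[\langle\zeta,g-f\rangle_n-\beta\|g-f\|_n^2\big].
\]
The first supremum is over i.i.d.\ sequences $\zeta$, independent of the design, with $\EE e^{\lambda\zeta_i}\le e^{\lambda^2/2}$ for all $\lambda$.

\begin{lemma}\label{lem:oracle}
Let $|f|\le R$.
\begin{enumerate}
\item[(i)] With $\beta_0=\min\{\frac1{4\sigma},\frac1{12R}\}$, every least squares estimator over $\cG$ satisfies
\[
\EE\|\widehat f-f\|_\rho^2\lesssim\inf_{g\in\cG}\|g-f\|_\rho^2+\fR_\cG(\beta_0)_++1/n .
\]
\item[(ii)] For admissible architectures with $H\le n$, and a constant $C_2$,
\[
\fR_\cF(\beta)\le\frac{C_2H\log n}{\beta n\log H}+\frac{1+4R\beta}n .
\]
\item[(iii)] For each $\lambda>0$ there is an integer $k=k(\lambda,R)$ such that, in the setting of (ii) and for $n>k$,
\[
\EE\sup_{g\in\cF}\big[\|g\|_n^2-k\|g\|_\rho^2\big]\le\frac{C_2H\log n}{\lambda n\log H}+\frac{2R(k+1)}n .
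\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:approx}}

\noindent$\bullet$ \textbf{The upper bound.}
Choose an integer $N$ with $N\ell(N)\asymp H_0$. Then $\log N\asymp b$ and $M\asymp N\ell(N)/\log N$. Let $\eta$, $T_N$ and $\Lambda$ be as in \eqref{eq:tree}. Steps 1--3 construct a compressible $g$, with family contained in $T_N$, such that $\|g-p_\Lambda\|_\rho^2\lesssim N\eta^2$.

\medskip\noindent\textbf{--- Step 1: The case $\ell=\log$.}
Here $M\asymp N$, so every function that is simple on $T_N$ is compressible. Under Assumption \ref{as:coef} we take $g=p_\Lambda$.

Under Assumption \ref{as:den}, we replace $p_I$ by zero on the leaves with $\rho(I)<\eta^2$. Since $\|p_I\chi_I\|_\rho^2\le R^2\rho(I)$, the squared change is $O(N\eta^2)$. On any other leaf, Chebyshev's inequality shows that $E=\{x\in I:|p_I(x)|\le2R\}$ has mass at least $\frac34\eta^2$. Hence $|E|\ge3\eta^2/(4C_\rho)$. The Remez inequality of \cite{BG} states that
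\[
\sup_I|p|\le(4d|I|/|E|)^\theta\sup_E|p|
\]
for $p\in\cP_\theta$ and measurable $E\subset I$ with $|E|>0$. So $|p_I|_I$ is moderate, and the modified function is simple on $T_N$.

\medskip\noindent\textbf{--- Step 2: Quantization in the other cases.}
Now $\cM=\Mreg$ or $\theta=0$. In both cases
\begin{equation}\label{eq:equiv}
\|p\chi_I\|_\rho\asymp|p|_I\,\rho(I)^{1/2}\qquad(p\in\cP_\theta).
\end{equation}
Taking $p_I=0$ on null cubes, we get $|p_I|_I\lesssim1$ for all $I$. Define integers $e_I\ge0$ and steps $\lambda_I$ by
\[
2^{-e_I-1}<\max\{\rho(I)^{1/2},\eta\}\le2^{-e_I},\qquad\lambda_I=2^{e_I}\eta .
\]
Then $\lambda_I\le1$ and $\lambda_I\rho(I)^{1/2}\le\eta$. Set $\tilde p_X=p_X$. Going down $T_N$, set
\[
\tilde p_I=\tilde p_\Ip+\lambda_I\,Z_I\circ u_I,
\]
where $Z_I\in\cP_\theta$ has integer coefficients chosen so that $|\tilde p_I-p_I|_I\le\lambda_I$. Thus $|\tilde p_I|_I\lesssim1$ and $\|(\tilde p_I-p_I)\chi_I\|_\rho\lesssim\eta$. The function $g=\sum_{I\in\Lambda}\tilde p_I\chi_I$ therefore satisfies $\|g-p_\Lambda\|_\rho^2\lesssim N\eta^2$.

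The coefficients of $Z_I$ are $O(1+\delta_\Ip/\eta)$. If $\rho(I)<\eta^2$, this holds because $\lambda_I>1/2$. Otherwise $\lambda_I\rho(I)^{1/2}>\eta/2$, and it follows from \eqref{eq:equiv} and the bound $\|(\tilde p_I-\tilde p_\Ip)\chi_I\|_\rho\le\delta_\Ip+O(\eta)$.

\medskip\noindent\textbf{--- Step 3: The quantized function is compressible.}
Fix a prefix-free binary code that uses $O(\log(2+|z|))$ bits for an integer $z$. For $I\ne X$, encode $e_I-e_\Ip$ and the coefficients of $Z_I$. Let $c_I$ be $2^d$ plus the length of this string, and let $c_X=0$. Then
\[
c_I\lesssim\log(2+e_I-e_\Ip)+\log(2+\delta_\Ip/\eta).
\]
We always have $0\le e_I-e_\Ip\le\log_2(1/\eta)$. On $\Mreg$ this difference is $O(1)$, because $\rho(\Ip)\le2^dC_\rho^2\rho(I)$. So the first term is $O(\ell(N))$. The second terms sum to at most a constant times
\[
\#T_N+\sum_{i\ge0}\#\{I:\delta_I>2^i\eta\}\lesssim N+\sum_{i\ge0}2^{-im}N\lesssim N .
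\]
Hence $\sum_Ic_I\lesssim N\ell(N)$.

Apply Lemma \ref{lem:cut} with $k=2^{-d-1}\log_2N$. It gives a family $S$ of $O(M)$ cubes whose blocks have weight, and hence cardinality, at most $\frac12\log_2N$. The cubes strictly between $Q$ and $Q^+$ lie in one block, so $S$ is linked. On the region of $Q\in S$, telescoping gives
\[
g=\tilde p_Q+\lambda_Q\sum_{I\in B_Q}2^{e_I-e_Q}(Z_I\circ u_I)\chi_I=:\tilde p_Q+\lambda_Q\,\phi_Q\circ u_Q .
\]
All numbers here are moderate, so $\phi_Q$ is a pattern.

To specify $\phi_Q$, traverse $\{Q\}\cup B_Q$ depth first. At each cube write $2^d$ bits saying which children lie in $B_Q$, and at each cube of $B_Q$ also write its string. This takes at most $2^d+\frac12\log_2N$ bits. So only $O(\sqrt N)=O(M/b)$ patterns occur, and $g$ is compressible.

\medskip\noindent\textbf{--- Step 4: The network.}
By \eqref{eq:tree}, $\|f-g\|_\rho\lesssim N^{-s}$. Apply Lemma \ref{lem:net} with accuracy $N^{-s}$ and clip the output. The result $\tilde f$ satisfies
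\[
\|\tilde f-f\|_\rho^2\lesssim N^{-2s}+\rho(X\setminus X_{J,\gamma}).
\]
For any $\rho$, the last term is at most $N^{-2s}$ once $\gamma$ is small. This settles $\Mcoef$.

Under Assumption \ref{as:den} we have $\delta_I\le RC_\rho^{1/2}2^{-j(I)d/2}$, so all scales in $T_N$ are $O(b)$. We may then take $\gamma=2^{-J}N^{-2s}$ and parameters in $[-1,1]$. As $N\asymp H/\ell(H)$, the upper bound follows.

\bigskip\noindent$\bullet$ \textbf{The lower bound.}
Since $\cM_0=\Mden\cap\Mcoef$, it suffices to treat $\Mreg$ and $\cM_0$. We draw a random pair $(\rho,f)$ that any fixed function is very unlikely to approximate.

\medskip\noindent\textbf{--- Step 1: Random pairs.}
Let $N=2^{jd}$ be large. Put $q=\lfloor\frac s{14}\log_2N\rfloor$ and $a=c_0N^{-s}$, where $2c_0^m=R_\cA^m$. Note that $64^q\sqrt q\le N^{s/2}$. Call the $N/2$ cubes of scale $j$ in $\{x_1<1/2\}$ \emph{active}. Independently on each active cube, define the density $\varrho$ and the function $f$ as follows, in the local coordinate $u$.
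\begin{enumerate}
\item[(A)] For $\Mreg$: $\varrho=1$ and $f=\pm a$, with equal probabilities.
\item[(B)] For $\cM_0$ and $\theta=0$: $\varrho=16^{-i}$ and $f=4^ia$, with $i$ uniform on $\{0,\dots,q-1\}$.
\item[(C)] For $\cM_0$ and $\theta\ge1$: draw $\tau$ uniformly from $[0,1)$. Let $E_i=\{u\in X:\lfloor16^iu_1\rfloor=\lfloor16^i\tau\rfloor\}$ and $\lambda=64^qa$, and set
\[
\varrho=\frac1q\sum_{i=0}^{q-1}16^{3(i-q)}\chi_{E_i},\qquad f=\lambda(u_1-\tau).
\]
\end{enumerate}
On $\{x_1\ge1/2\}$ let $f=0$, and let $\varrho$ be the constant in $[1,2]$ that makes the total mass one.

In all cases $N^{-s}\le\varrho\le2$ and $|f|\le c_0N^{-s/2}\le R$. Also $\|f\chi_I\|_\rho^2\le a^2|I|$ at scale $j$, and hence at all coarser scales. In case (C) this follows from $|E_i|=16^{-i}$, the bound $|f|\le\lambda16^{-i}$ on $E_i$, and $\lambda^2=16^{3q}a^2$.

At scales $j$ and finer, $f$ is a polynomial in $\cP_\theta$ on each cube, so $\delta_I=0$. Therefore $\delta_I>\eta$ forces $2^{j(I)d}<\min\{N,(a/\eta)^2\}$, and for every $\eta>0$
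\[
\#\cT(f,\eta)\le2\min\{N,(a/\eta)^2\}\le2N^{1-m/2}(a/\eta)^m=(R_\cA/\eta)^m .
\]
At these scales we also have $|p_I|_I\lesssim\sup|f|$. At coarser scales, $N^{-s}\int_Ip_I^2\,dx\le a^2|I|$ gives $|p_I|_I\lesssim N^{-s/2}$. So Assumption \ref{as:coef} holds for large $N$, and the pair belongs to the required model.

\medskip\noindent\textbf{--- Step 2: One cube.}
Fix $g\in L^2(dx)$. For an active cube $I$ put $\mathcal E_I=Na^{-2}\|(g-f)\chi_I\|_\rho^2$. We claim that
\begin{equation}\label{eq:cell}
\PP(\mathcal E_I<1/256)\le\pi_N,
\end{equation}
where $\pi_N$ equals $1/2$, $1/q$ and $2e^{-q/8}$ in cases (A), (B) and (C).

In cases (A) and (B), $f$ is constant on $I$. If $\mathcal E_I<1/4$, the mean of $g$ over $I$ is at distance less than $|f|/2$ from this constant. At most one of the possible constants has this property.

In case (C), work in the coordinate $u$ and define the disjoint sets
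\[
A_i=\{u:\ 16^{-i}/8<|g|/\lambda<2\cdot16^{-i}\},\qquad0\le i<q .
\]
Put $Y_i=|A_i\cap E_i|/|E_i|$ and $Y=\sum_iY_i$. On at least half of $E_i$ we have $16^{-i}/4\le|u_1-\tau|\le16^{-i}$. At those of these points that lie outside $A_i$, we have $|g-f|\ge\lambda16^{-i}/8$. Hence
\[
\mathcal E_I\ge\frac1{a^2q}\sum_{i=0}^{q-1}16^{3(i-q)}\,16^{-i}\Big(\frac12-Y_i\Big)\frac{\lambda^216^{-2i}}{64}=\frac1{64}\Big(\frac12-\frac Yq\Big).
\]
So $\mathcal E_I<1/256$ implies $Y>q/4$.

We bound $Y$ by the argument of Garsia's lemma \cite{Gar}. View $\tau$ as the first coordinate of a uniform point $U\in X$, and let $\mathcal B_i$ be the $\sigma$-field generated by $\lfloor16^i\tau\rfloor$. Then $Y_i=\PP(U\in A_i\mid\mathcal B_i)$. The $A_i$ are deterministic and disjoint, so $\EE[\sum_{i\ge i'}Y_i\mid\mathcal B_{i'}]\le1$ for each $i'$. Summing over the last index first, and repeating, gives
\[
\EE Y^k\le k!\,\EE\sum_{i_1\le\dots\le i_k}Y_{i_1}\cdots Y_{i_k}\le k! .
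\]
Thus $\EE e^{Y/2}\le2$ and $\PP(Y>q/4)\le2e^{-q/8}$. This proves \eqref{eq:cell}.

\medskip\noindent\textbf{--- Step 3: All cubes and all networks.}
For large $N$ we have $\pi_N\le1/2$ and $\log(1/\pi_N)\asymp\ell(N)$. If $\|g-f\|_\rho<a/64$, then fewer than $N/16$ active cubes have $\mathcal E_I\ge1/256$. By independence, and since $8e\le\pi_N^{-5}$,
\[
\PP\big(\|g-f\|_\rho<a/64\big)\le\binom{N/2}{N/16}\pi_N^{7N/16}\le(8e)^{N/16}\pi_N^{7N/16}\le\pi_N^{N/8}.
\]
Take the smallest large $N=2^{jd}$ with $\frac N8\log(1/\pi_N)>C_1H$. Then $N\asymp H/\ell(H)$. By a union bound, some pair $(\rho,f)$ has $\|g-f\|_\rho\ge a/64$ for every $g$ in the net of Lemma \ref{lem:ent}(ii). Since $\varrho\le2$, every $g\in\cF$ satisfies
\[
\|g-f\|_\rho\ge a/64-\sqrt2H^{-s-1}\gtrsim(H/\ell(H))^{-s}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gen}}

\noindent$\bullet$ \textbf{The upper bound.}
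Theorem \ref{thm:approx} and Lemma \ref{lem:oracle}(i)--(ii) bound the risk by a constant times
\[
\Big(\frac H{\ell(H)}\Big)^{-2s}+\frac{H\log n}{n\log H}.
\]
If $n\le H^{2s+1}$, the last term is $O(H/n)$. Otherwise it is $O(H^{-2s})$, because $(\log n)/n$ is decreasing.

\medskip\noindent$\bullet$ \textbf{The lower bound.}
Since $\widehat f\in\cF$, Theorem \ref{thm:approx} gives the first term. That term dominates when $n>H^{2s+1}$, so assume $H\le n\le H^{2s+1}$. Let $\rho$ be Lebesgue measure and $f=0$. This pair belongs to all four models. We show that $\EE\|\widehat f\|_\rho^2\gtrsim H/n$.

\medskip\noindent\textbf{--- Step 1: Some network fits the noise.}
Put $G(g)=2\langle\xi,g\rangle_n-\|g\|_n^2$. Then $G(\widehat f)\ge G(g)-1/n$ for all $g\in\cF$. Let $N=2^{jd}$ be maximal with $N\le H_0$, and let $a=\min\{R,\sigma/2\}\sqrt{N/n}$. Define
\[
g^*=a\sum_{j(I)=j}\omega_I\chi_I,
\]
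where $\omega_I\in\{-1,1\}$ is a sign of $\sum_{x_i\in I}\xi_i$. The number $n_I$ of sample points in $I$ has mean $n/N\ge1$. By H\"older's inequality,
\[
\EE\sqrt{n_I}\ge(\EE n_I)^{3/2}(\EE n_I^2)^{-1/2}\ge\sqrt{n/(2N)} .
\]
The noise is Gaussian, so $\EE G(g^*)\ge2a\sigma\sqrt{N/(\pi n)}-a^2\ge a^2$.

The function $g^*$ is compressible for every choice of signs. To see this, let $j_0$ be maximal with $2^{j_0d}\le\frac12\log_2N$, and use the family formed by $X$ and all cubes of scale $j-j_0$. It has $O(N/\log N)=O(M)$ cubes, and at most $\sqrt N$ sign patterns occur. Lemma \ref{lem:net} gives a member of $\cF(L,w,1)$ within $1/n$ of $g^*$ outside a deterministic set of measure at most $1/n$. Replacing $g^*$ by it changes $\EE G$ by $O(1/n)$. Since $H$ is large,
\[
2\EE\langle\xi,\widehat f\rangle_n\ge\EE G(\widehat f)\ge c_1H/n
\]
for a constant $c_1>0$.

\medskip\noindent\textbf{--- Step 2: Fitting the noise forces a large norm.}
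For every $\beta>0$,
\[
\EE\langle\xi,\widehat f\rangle_n\le\sigma\beta\,\EE\|\widehat f\|_n^2+\sigma\fR_\cF(\beta).
\]
Recall that $\log n\le(2s+1)\log H$. In Lemma \ref{lem:oracle}(ii), choose first $\beta$ and then $w_0$ so large that $\sigma\fR_\cF(\beta)\le c_1H/(4n)$. This gives $\EE\|\widehat f\|_n^2\ge c_2H/n$ with $c_2>0$. In Lemma \ref{lem:oracle}(iii), choose first $\lambda$ and then $w_0$ so large that the right side is at most $c_2H/(2n)$. Then $k\,\EE\|\widehat f\|_\rho^2\ge c_2H/(2n)$, as required.

The last assertion of the theorem follows by balancing the two terms. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
Let $N=\lceil M\rceil\asymp n^{1/(2s+1)}$, and let $C_3N$ bound $\#T_N$ in \eqref{eq:tree}. There are $e^{O(N)}$ trees with at most $C_3N$ cubes, since $2^d$ bits per cube describe a tree. For each such tree $T$, let $V_T$ be the space of functions that belong to $\cP_\theta$ on each of its regions. It has dimension $O(N)$.

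On $\cM_0$, the function $p_\Lambda$ is compressible, has scales $O(b)$, and is bounded by $R$. By Lemma \ref{lem:net}, a member of $\cF(L,w,1)$ is within $1/n$ of it on a set $X'=X_{J,\gamma}$. We can use the same $X'$ for all of $\cM_0$, with $\rho(X\setminus X')\le n^{-2}$. Define
\[
\cF_0=\Big\{g\in\cF(L,w,1):\ \sup_{X'}|g-p|\le1/n\text{ for some }p\in\textstyle\bigcup_TV_T\Big\}.
\]
Then $\inf_{g\in\cF_0}\|g-f\|_\rho^2\lesssim N^{-2s}$.

We next bound $\fR_{\cF_0}(\beta_0)$. The event that some $x_i$ falls outside $X'$ contributes $O(1/n)$. Off this event, replacing $g$ by $p$ costs $O(1/n)$ in expectation. Let $\Pi_T$ be the orthogonal projection of $\RR^n$ onto the evaluation vectors of $V_T+\RR f$. Maximizing a quadratic over this space gives
\[
\fR_{\cF_0}(\beta_0)\le\frac{\EE\max_T\|\Pi_T\zeta\|_2^2}{4\beta_0n}+O(1/n),
\]
with the supremum over $\zeta$ understood. Condition on the design and take $1/2$-nets of the unit spheres of these spaces. Then $\max_T\|\Pi_T\zeta\|_2$ is at most twice a maximum of $e^{O(N)}$ sub-Gaussian variables with variance proxy one, so its second moment is $O(N)$. Lemma \ref{lem:oracle}(i) gives the risk bound $O(N^{-2s}+N/n)$.

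For the lower bound, use the pairs (A) with $N\asymp n^{1/(2s+1)}$. They lie in all four models. Changing one sign gives squared distance $4a^2/N$ and Kullback--Leibler divergence $2na^2/(N\sigma^2)=O(1)$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives a risk of order at least $a^2\asymp n^{-2s/(2s+1)}$. \qed

\subsection{Proofs of Proposition \ref{prop:neither} and Example \ref{ex}}

\begin{proof}[Proof of Proposition \ref{prop:neither}]
Let $0<\varepsilon<1/4$, let $\tau$ be uniform on $[0,1)$, and let $\omega$ be an independent random sign. Let $\rho$ be the law of $(\tau,\frac14+\frac12\tau^2+\omega\varepsilon,0,\dots,0)$. Let $f$ be the polynomial $R(x_2-\frac14-\frac12x_1^2)/\varepsilon$, clipped to $[-R,R]$. The clipping is inactive $\rho$-almost everywhere, so all $\delta_I$ vanish.

Restrict a network to the $(x_1,x_2)$-plane. For each activation pattern, the pre-activations and the unclipped output are affine functions. The zero sets of the nonconstant ones form at most $C(w,L)$ lines. On a segment that misses these lines, induction over the layers shows that the activation pattern and the sign of the output are constant.

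A given line meets the vertical segment joining the two points above $\tau$ only for $\tau$ in a set of measure $O(\sqrt\varepsilon)$. If no line meets it, the network has the same sign at both points, while $f$ takes the values $R$ and $-R$. Hence $\|f-g\|_\rho^2\ge\frac12R^2\big(1-O(C(w,L)\sqrt\varepsilon)\big)$. Now take $\varepsilon$ small.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
Take $N\asymp M$, $j_1=\lceil(\log_2N)/\din\rceil$ and $j_2=\lceil(\log_2N)/d_\Gamma\rceil\ge j_1$. Subdivide the cubes of positive mass at scales below $j_1$, and the bad cubes at scales below $j_2$. Both collections are closed under taking parents, so we obtain a tree with $O(N)$ cubes.

Use zero on null leaves and on bad leaves, which have scale $j_2$. The other leaves have scale at least $j_1$, and there we use Taylor polynomials of degree $\lceil r\rceil-1$. The resulting function is compressible and has squared error $O(2^{-2rj_1}+2^{-\alpha j_2})=O(N^{-2s})$. Step 4 of the upper bound in Theorem \ref{thm:approx} and the proof of the upper bound in Theorem \ref{thm:gen} now apply unchanged.
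\end{proof}

\section{Conclusion}\label{sec:concl}
On tree-based classes, the worst-case errors of a fully connected ReLU network depend on its architecture only through $w^2L^2\log w$. The data distribution enters through a factor $1$, $\log\log$ or $\log$, and each of these is attained. Our lower bounds do not cover architectures whose depth and weights are both superpolynomial in the width, and Theorem \ref{thm:gen} does not cover $H>n$. As in \cite{LCL}, we do not address how to compute the least squares estimator.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:cut}}
Process $T$ from the leaves upward. Let $a_I$ be $c_I$ plus the sum of $a_{I'}$ over the children $I'\in T\setminus S$ of $I$. Put $I$ in $S$ if $a_I>k$ or $I=X$. For $Q\in S$ we then have $a_Q=c_Q+\sum_{I\in B_Q}c_I$. The sets $\{Q\}\cup B_Q$ are disjoint, which bounds $\#S$. Finally, $\sum_{I\in B_Q}c_I$ is a sum of at most $2^d$ numbers $a_{I'}\le k$. \qed

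\section{Proof of Lemma \ref{lem:net}}

A \emph{module} is a ReLU network whose width, input dimension and output dimension are $O(W)$. Suppose its affine maps have parameters bounded by $\kappa_1,\kappa_2,\ldots\ge1$. Its \emph{cost} is $\sum_l(1+\log_W\kappa_l)$. The identity $y=y_+-(-y)_+$ lets us compose modules, run boundedly many in parallel, and carry $O(W)$ variables along. Costs at most add under these operations. A module with boundedly many layers and moderate parameters has cost $O(t)$.

Dividing the $l$-th matrix by $\kappa_l$ and the $l$-th bias by $\kappa_1\cdots\kappa_l$ puts all parameters in $[-1,1]$ and divides the output by $\prod_l\kappa_l$. We call this \emph{normalization}; compare \cite{OB}. For a module of cost $c$, the lost factor is at most $W^c$. A scalar is multiplied by $\lambda\in[1,W]$ through $\frac\lambda W\sum_{i=1}^W(y_+-(-y)_+)$. So a scalar-valued module of cost $c$ has a realization with width $O(W)$, depth $O(c)$ and parameters in $[-1,1]$.

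We give the proof for $J+\log(1/\gamma)=O(b)$, where it now suffices to reach cost $O(D)$. For general $J$ and $\gamma$ the construction is the same. Only the sizes of parameters change, and ``cost'' is then read as ``number of layers''. In Steps 1--3, all cubes have scale at most $J$ and $x\in X_{J,\gamma}$.

\medskip\noindent\textbf{--- Step 1: Gates.}
For $I=\prod_i[r_i,r_i')$ define
\[
\Delta(x,I)=\sum_{i=1}^d\big[(r_i-x_i)_++(x_i-r_i'+\gamma)_+\big],\qquad\gate(y,\Delta)=(y-\Gamma\Delta)_+-(-y-\Gamma\Delta)_+ .
\]
We have $\Delta(x,I)=0$ if $x\in I$, and $\Delta(x,I)\ge\gamma$ otherwise. If $\Gamma\gamma\ge|y|$, the gate returns $y$ when $\Delta=0$ and $0$ when $\Delta\ge\gamma$. So a network of bounded size computes $y\chi_I(x)$, even when $r$ and $r'$ are inputs. For moderate $y$ we can take $\Gamma$ moderate.

\medskip\noindent\textbf{--- Step 2: Affine lookup.}
\emph{Let $\cQ$ be a family of $O(W^2D)$ cubes, and let $F$ equal a moderate affine function $F_I$ on the region of each $I\in\cQ$. Then $F$ is computed exactly at cost $O(D)$.}

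We have $F=\sum_{I\in\cQ}A_I\chi_I$, with $A_X=F_X$ and $A_I=F_I-F_{I^+}$ otherwise.

First suppose that there are only $O(WD)$ cubes, but allow $O(W)$ outputs. Split the cubes into $D$ groups of size $O(W)$. For one group, parallel gates compute all $\chi_I(x)$ and $x_i\chi_I(x)$, and a linear map gives the contribution of the group. This uses boundedly many layers and moderate parameters. Normalize these $D$ modules with a common moderate factor, so that each costs $O(1)$. Run them in series, carrying $x$ and the partial sum, and restore the factor at the end. The cost is $O(D+t)=O(D)$.

For the claim itself, apply Lemma \ref{lem:cut} with $k=W$ to the smallest tree containing $\cQ$, with weight one on $\cQ$ and zero elsewhere. Then $\#S=O(WD)$. On the region of $Q\in S$,
\[
F(x)=\sum_{I\in\cQ,\ I\supseteq Q}A_I(x)+\sum_{I\in\cQ\cap B_Q}A_I(x)\chi_I(x).
\]
Apply the preceding paragraph to $S$. It returns the first sum, together with $A_I(x)$ and the endpoints of $I$ for the at most $2^dW$ cubes of the second sum, padded with zeros. Parallel gates finish the computation.

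\medskip\noindent\textbf{--- Step 3: Point location.}
\emph{Let $\cQ$ be a linked family of $O(M)$ cubes with moderate integer labels $v_I$. The map equal to $(v_I,u_I(x))$ on the region of each $I\in\cQ$ is computed exactly at cost $O(D)$.}

After a shift, the labels are nonnegative. Number the cubes by $\id(I)\in\{1,\dots,\#\cQ\}$. For $I\ne X$ we have $u_I=\mu_Iu_{I^+}-z_I$, where $\mu_I=2^{j(I)-j(I^+)}$ and $z_I\in\{0,\dots,\mu_I-1\}^d$. The \emph{record} of $I$ is
\[
\big(\id(I^+),\ \id(I),\ v_I,\ \mu_I,\ z_I\big).
\]
Its entries are moderate because $\cQ$ is linked. We write each with a fixed number $O(t)$ of base-$W$ digits.

Apply Lemma \ref{lem:cut} as in Step 2, now with $k=\lceil D/t\rceil$. Then $\#S=O(W^2D)$. For $Q\in S$, list the records of $\cQ\cap B_Q$ by increasing scale, and pad the list with zero records to length $2^dk$. If $h_1,h_2,\dots$ are its digits, put
\[
\tau_Q=\sum_i2h_i(2W)^{-i}\in[0,1).
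\]
Let $I_0$ be the smallest cube of $\cQ$ containing $Q$. Step 2, applied to $S$, computes $\tau_Q$ and the initial \emph{state} $(\iota,v,u)=(\id(I_0),v_{I_0},u_{I_0}(x))$ on the region of $Q$.

The digits are read as follows. We have $W\tau_Q=h_1+\tau'/2$, where $\tau'\in[0,1)$ encodes the remaining digits. Hence
\[
h_1=2\sum_{i=1}^{W-1}\big[(W\tau_Q-i+\tfrac12)_+-(W\tau_Q-i)_+\big],\qquad\tau'=2(W\tau_Q-h_1).
\]
For a digit $h$ and $y\in[0,1]$ we also have $hy=\sum_{i=1}^{W-1}(y-(i-h)_+)_+$. These operations have parameters $O(W)$ and cost $O(1)$. By Horner's rule, reading one record and computing $u'=\mu_Iu-z_I$ costs $O(t)$.

After reading a record, compute $\Delta=|\iota-\id(I^+)|+\Delta(u',X)$. Add to the state, coordinatewise,
\[
\gate\big((\id(I),v_I,u')-(\iota,v,u),\ \Delta\big).
\]
This costs $O(t)$. If $\iota\ne\id(I^+)$, as for every zero record, then $\Delta\ge1$ and nothing changes. Otherwise $u'=u_I(x)$, so $\Delta=0$ if $x\in I$ and $\Delta\ge\gamma$ if $x\notin I$. Thus the state moves to $I$ exactly when it is at $I^+$ and $x\in I$.

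All cubes of $\cQ$ that contain $x$ and are smaller than $I_0$ occur in the list, in order of scale. So the state ends at the smallest cube of $\cQ$ containing $x$. The total cost is $O(D+kt)=O(D)$.

\medskip\noindent\textbf{--- Step 4: Products.}
We use the sawtooth method of \cite{Yar17,Lu}. Let $\varphi(y)=y(1-y)$ on $[0,1]$, and let $\varphi_W$ be its piecewise linear interpolant at the points $i/W$. Let $\mathsf z$ be a continuous zigzag mapping each $[i/W,(i+1)/W]$ affinely onto $[0,1]$. Both $\varphi_W$ and $\mathsf z$ cost $O(1)$, and
\[
\varphi=\varphi_W+W^{-2}\varphi\circ\mathsf z .
\]
Iterating this identity $O(t)$ times gives $\varphi$, and hence $y^2$, to within any fixed negative power of $WD$. By rescaling and polarization, the same holds for products of boundedly many moderate numbers, at cost $O(t)$.

Now consider a function that is simple on a linked family of $O(M)$ cubes. Round its coefficients to multiples of $(WD)^{-C'}$, retrieve them and $u_I(x)$ by Step 3, and evaluate the polynomial. This approximates the function to within any fixed negative power of $WD$, at cost $O(D)$.

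\medskip\noindent\textbf{--- Step 5: The library of patterns.}
Let $g$ be compressible. Let $j_1$ be minimal such that $2^{j_1d}$ is at least the number of patterns. Give each pattern $\phi$ its own cube $I_\phi$ of scale $j_1$. Define $\Phi=\phi\circ u_{I_\phi}$ on $I_\phi$, and $\Phi=0$ on unused cubes. Then $\Phi$ is simple on a family of $O(M)$ cubes of scale at most $J_2=O(b)$, and such a family is linked. On the region of $Q\in\cQ$,
\[
g(x)=P_Q(u_Q(x))+\lambda_Q\Phi(y),\qquad y=2^{-j_1}\big(k_Q+u_Q(x)\big),
\]
where the integer vector $k_Q$ is $2^{j_1}$ times the corner of $I_{\phi_Q}$.

Take $J=J_1+J_2$. Step 3 computes $y$ exactly. Moreover $y\in X_{J_2,2^{-j_1}\gamma}$. Indeed, the map $y\mapsto x$ sends $2^{-J_2}\ZZ$ into $2^{-J}\ZZ$ in each coordinate, and it multiplies distances by at most $2^{j_1}$. Step 4 now approximates $P_Q(u_Q(x))$, $\lambda_Q$ and $\Phi(y)$, and then $g(x)$, at total cost $O(D)$. \qed

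\section{Proof of Lemma \ref{lem:ent}}
(i) Suppose $\kappa\le w^\nu$. By \cite[Theorem 2.1]{OB}, the logarithm of the $\varepsilon$-covering number in the uniform norm is $O\big(w^2L\log((w+1)^L\kappa^L/\varepsilon)\big)$ for $\varepsilon<1/2$. With $\varepsilon=1/\Xi$ this is $O(H+w^2L\log\Xi)$. The claim follows from $\log H\lesssim L\log w$.

Suppose instead that $L\le w^\nu$. We follow \cite{BHLM}. For $k$ polynomials $p_i$ of degree at most $l$ in $P$ variables, the vector of indicators of $p_i>0$ takes at most $2(2ekl)^P$ values \cite[Theorem 8.3]{AB}. Here $P=O(w^2L)$ is the number of parameters.

Once the activation patterns of the earlier layers are fixed at the given points, the pre-activations of the next layer are polynomials in the parameters of degree at most $L+1$. Partition the parameter space layer by layer according to their signs. Finally compare the outputs with a grid of $[-R,R]$ of spacing at most $1/\Xi$. One network from each cell gives the net. Its log-cardinality is $O(PL\log(\Xi wL))=O(w^2L^2\log\Xi)$, and $\log w\gtrsim\log H$.

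(ii) Let $K\ge2$ members of $\cF$ be $\varepsilon$-separated in $L^2(dx)$, with $\varepsilon=H^{-s-1}$. Any two differ by more than $\varepsilon/2$ on a set of measure at least $3\varepsilon^2/(16R^2)$. By a union bound, some choice of $\lceil11R^2\varepsilon^{-2}\log K\rceil$ points meets all these sets. Apply (i) with $\Xi=H^C(1+\log K)$ for a large constant $C$. The $K$ functions have distinct centers, so $y=(\log K)/H$ satisfies $y\lesssim1+\log(1+y)$. Hence $y\lesssim1$, and a maximal separated set is the required net. \qed

\section{Proof of Lemma \ref{lem:oracle}}
(i) Fix $g\in\cG$. The definition of $\widehat f$ gives $\|\widehat f-f\|_n^2\le\|g-f\|_n^2+2\langle\xi,\widehat f-g\rangle_n+1/n$. Also
\[
2\EE\langle\xi,\widehat f-g\rangle_n=2\EE\langle\xi,\widehat f-f\rangle_n\le2\sigma\fR_\cG(\beta_0)+\tfrac12\EE\|\widehat f-f\|_n^2 .
\]
Therefore $\EE\|\widehat f-f\|_n^2\le2\|g-f\|_\rho^2+4\sigma\fR_\cG(\beta_0)+2/n$.

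To pass to $\|\cdot\|_\rho$ we argue as in \cite{LRS}. Let $v$ range over $\cG-f$, with values $v_i$ on the sample and $v_i'$ on an independent copy. Let $\omega_i$ be independent random signs. Jensen's inequality and symmetry give
\[
\EE\sup_v\big[\|v\|_\rho^2-2\|v\|_n^2\big]\le\EE\sup_v\frac1n\sum_i\Big[\frac32\omega_i(v_i'^2-v_i^2)-\frac12(v_i'^2+v_i^2)\Big]\le\EE\sup_v\frac1n\sum_i(3\omega_iv_i^2-v_i^2).
\]
The contraction inequality of \cite{MZ} states that $\EE\sup_v[c(v)+\sum_i\omega_i\psi(v_i)]\le\EE\sup_v[c(v)+K\sum_i\omega_iv_i]$ for any function $c$ and any $K$-Lipschitz $\psi$. The function $3y^2$ is $12R$-Lipschitz on $[-2R,2R]$. So the right side above is at most $12R\,\fR_\cG(\beta_0)$, which proves (i).

(ii) Condition on the design and use Lemma \ref{lem:ent}(i) with $\Xi=n$. Passing to the net costs at most $(1+4R\beta)/n$ in expectation. For each fixed $v$ we have $\EE\exp\big(2\beta n[\langle\zeta,v\rangle_n-\beta\|v\|_n^2]\big)\le1$. So the expected maximum over the net is at most its log-cardinality divided by $2\beta n$.

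(iii) Choose $k\ge1$ with $k+1\ge(e^{2\lambda R^2}-1)/(\lambda R^2)$. Draw independent points $x_{ij}\sim\rho$ for $1\le i\le n$ and $0\le j\le k$, and put $\Sigma_i(g)=\sum_jg(x_{ij})^2$. Let $j_1,\dots,j_n$ be independent and uniform on $\{0,\dots,k\}$. By Jensen's inequality and exchangeability,
\[
\EE\sup_g\big[\|g\|_n^2-k\|g\|_\rho^2\big]\le\EE\sup_g\frac1n\sum_i\big[2g(x_{ij_i})^2-\Sigma_i(g)\big].
\]
Condition on the points and use Lemma \ref{lem:ent}(i) with $\Xi=n^2$. Passing to the net costs at most $2R(k+1)/n$. For fixed $g$, convexity of the exponential gives
\[
\EE_{j_i}e^{2\lambda g(x_{ij_i})^2}\le1+\frac{e^{2\lambda R^2}-1}{R^2}\cdot\frac{\Sigma_i(g)}{k+1}\le e^{\lambda\Sigma_i(g)} .
\]
So the expected maximum over the net is at most its log-cardinality divided by $\lambda n$. \qed

\end{document}
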